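# Predicting a Sigmoid Annealing Neural Network for Linear Programming with Inequality Penalties Is EXPTIME-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**—*The deterministic annealing neural network of Wang (1994) is studied on feasible linear programs whose inequalities are penalized by their squared violations. With sigmoid or exponential neurons, zero initial net input, and rational coefficients written in binary, the continuous-time network is shown to simulate any exponential-time Turing machine, although its energy is convex. It is therefore EXPTIME-hard to decide whether a given neuron settles below 0.01 or above 0.99, and no polynomial-time algorithm can do so. For each fixed cooling schedule with a finite integral, it is equally hard to decide whether the steady state is nearly optimal or nearly the worst feasible solution. In contrast, the sigmoid network with slack variables and such a schedule can be predicted in polynomial time. So can the network with linear neurons and a zero objective, to any fixed relative accuracy.*

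**Keywords**—Recurrent neural network, Linear programming, Deterministic annealing, Computational complexity.

## 1. INTRODUCTION

A recurrent neural network for optimization returns the state at which its dynamics come to rest. Its designer needs to know which state this will be, and whether the chosen parameters make it a good solution. For linear programs these questions look harmless: the energy is convex, and the program itself is solvable in polynomial time.

Networks for linear programming go back to Tank and Hopfield (1986) and Kennedy and Chua (1988). Wang (1994) multiplied the objective by a decreasing temperature and discussed how to select the cooling schedule. He offered two treatments of an inequality: *functional transformation*, which penalizes its violation, and *state augmentation*, which adds a slack neuron. In current terminology, his network is a mirror flow. Convergence of such flows is well understood (Alvarez, Bolte, & Brahic, 2004), and under equality constraints the limit solves an entropy-regularized problem (Gunasekar, Lee, Soudry, & Srebro, 2018; Wang, Ghosal, & Mazumder, 2023).

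Several related dynamics are known to be hard to predict. Šíma and Orponen (2003) simulated polynomial-space machines by continuous-time symmetric Hopfield networks with nonconvex energies. Fearnley and Savani (2015) proved that finding the solution selected by Dantzig's simplex rule is PSPACE-complete. Chatziafratis, Roughgarden, and Wang (2019) encoded polynomial-space computations in online gradient descent. These results exclude efficient prediction only if P ≠ PSPACE.

This paper proves an unconditional lower bound for the linear programming network. With functional transformation, sigmoid or exponential activation, and zero initial net input, $O(n^2)$ neurons can carry out $2^n$ steps of a fixed Turing machine, with no restriction on its memory. The answer appears in the first digit of one steady-state coordinate. The result is a worst-case statement about the exact continuous-time equations, and the coefficients have polynomially many bits but exponentially different magnitudes.

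A clock built from graded weights appears in Šíma and Orponen (2003), two alternating copies of a circuit appear in Fearnley and Savani (2015), and the encoding of a tape in a real number follows Siegelmann and Sontag (1995). The new difficulty is precision. Graded weights suppress errors only exponentially, whereas an exponentially long tape requires doubly exponential accuracy. We obtain it by storing numbers in *differences* of net inputs. The clock does not disturb these differences at all, and inequality constraints transfer them according to exact linear conservation laws.

Seven sections follow. Section 2 reformulates the problem, and Section 3 gives the dynamics. Section 4 constructs the network, and Section 5 proves the main theorem. Section 6 draws consequences for design. Section 7 gives examples, and Section 8 concludes.

## 2. PROBLEM REFORMULATION

Consider the linear program

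$$\text{minimize } c^Tv\quad\text{subject to } Av\le b,\ v\in\mathbf V,\tag{1}$$

where $\mathbf V$ is $[0,1]^N$ or $[0,\infty)^N$ and the data are rational numbers written in binary. Let $\hat{\mathbf V}$ be its feasible region. Write $r_+=\max(r,0)$ and $r_-=\max(-r,0)$, coordinatewise for vectors. Functional transformation gives the convex penalty

$$p(v)=\tfrac12\|(Av-b)_+\|^2.\tag{2}$$

An equality stands for two opposite inequalities. Giving a constraint *weight* $w$ means multiplying it by $\sqrt w$. All weights will be integer powers of 4, so the data remain rational.

EXPTIME is the class of languages decidable in time $2^{\mathrm{poly}(|\omega|)}$ on input $\omega$. The following form of the Siegelmann–Sontag simulation is proved in the Appendix.

**LEMMA 1.** *Fix $\mathcal L\in\mathrm{EXPTIME}$ and an integer $\Gamma\ge1$. There are constants $d$ and $\mu\ge\Gamma$ with the following property. From a word $\omega$ one can compute in polynomial time an integer $k^*$, in binary, and a rational $d\times d$ matrix $M$. The entries of $M$ are bounded independently of $\omega$, its last column is zero, and the sequence*

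$$z^0=(1,0,\dots,0)^T,\qquad z^{k+1}=M(z^k)_+\tag{3}$$

*satisfies $\|z^k\|_\infty\le\mu$. Exactly one of the products $M_{dj}(z_j^k)_+$, over all $j$ and $k$, is nonzero. It has $k\le k^*$, and it equals $\Gamma$ if $\omega\in\mathcal L$ and $-\Gamma$ otherwise.*

## 3. NETWORK DYNAMICS

The annealing network for (1) is

$$\dot u=-T(t)c-A^T(Av-b)_+,\qquad v_i=F(u_i),\qquad u(0)=0.\tag{4}$$

A *schedule* is a bounded, continuous, nonnegative function $T$. We put $\tau=\int_0^\infty T\,dt$. Except in Section 6.3, the activation is

$$F(u)=\frac{e^u}{1+\kappa e^u},\qquad\kappa\in\{0,1\}.\tag{5}$$

For $\kappa=1$ this is the sigmoid, and the network starts at the center of $\mathbf V=[0,1]^N$. For $\kappa=0$ it is the exponential, and $\mathbf V=[0,\infty)^N$. In both cases $F(u)\le e^u$ and $0<(\log F)'\le1$. Moreover,

$$F(u)\le\tfrac12\quad\Longrightarrow\quad u\le0\ \text{ and }\ (\log F)'(u)\ge\tfrac12.\tag{6}$$

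The right-hand side of (4) is locally Lipschitz in $u$, so solutions are unique.

## 4. NETWORK ARCHITECTURE

Fix $F$, a language $\mathcal L\in\mathrm{EXPTIME}$, a schedule with $\tau<\infty$, and an integer $\Gamma\ge\tau+11$. Apply Lemma 1 to $\omega$. Let $n$ be the least integer such that $P=2^n\ge2k^*+10$, and set

$$K=P/2-1,\quad B=4^{n+2},\quad\lambda=Q^{-n-4},\quad\alpha_l=Q^{n+3-l},\quad h_l=2^{n-l}.$$

Here $Q$ is a large power of 4. The letter $C$ denotes positive quantities, possibly different at each occurrence, that are independent of $Q$ and bounded by $2^{O(n)}$. Every requirement on $Q$ below is met by $Q=4^{\nu n}$, with a sufficiently large integer $\nu$ independent of $\omega$.

Most neurons operate near zero, so we use the magnified states $V=v/\lambda$. Imposing $\ell^TV\le\ell_0$ at *rate* $\alpha$ means imposing $\ell^Tv\le\lambda\ell_0$ with weight $\alpha/\lambda$. This contributes

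$$-\alpha\,(\ell^TV-\ell_0)_+\,\ell\tag{7}$$

to $\dot u$. There are four groups of constraints.

(i) *Cells.* A cell consists of one or two neurons. Its *activity* $S$ is the sum of their magnified states. A cell at level $l$ has an *input* $L$ and the constraint

$$S=L\qquad\text{at rate }\alpha_l.\tag{8}$$

For $l<n$, let $s_l$ be the total activity at level $l$. The cells are listed below. The last column is used in (iv).

| Level | Cell | Input $L$ | Initial deficit $\zeta^0$ |
|---|---|---|---|
| $0$ | battery | $1/2$ | $P$ |
| $1\le l\le n$ | early | $(2-3s_{l-1})/2$ | $h_l-1/2$ |
| $1\le l\le n$ | late | $(3s_{l-1}-1)/2$ | $1/4$ |
| $n+1$ | stop | $1$ | $2K+1/8$ |

The battery and the stop cell are single neurons, and the latter has magnified state $V_*$. Each level $1\le l<n$ has one early and one late cell, both single neurons. These levels form the clock.

Level $n$ has a *bank* of $d$ early cells and a bank of $d$ late cells. These cells are called *registers*. Register $i$ has two neurons, marked $+$ and $-$, and its *content* is $x_i=u_i^+-u_i^-$.

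(ii) *Output.* Two output neurons are subject to

$$v_o^++v_o^-=1\qquad\text{with weight }1/Q.\tag{9}$$

We number the neurons so that $v_1=v_o^-$. The objective is $c^Tv=v_1$.

(iii) *Transfer.* For each bank, with primes referring to the other bank, impose at rate $Q$

$$V_i^+-V_i^-\le2\sum_{j=1}^d\big[(M_{ji})_+V_j'^+ +(M_{ji})_-V_j'^-\big]+2BV_*\qquad(i<d),\tag{10}$$

$$V_i^--V_i^+\le2BV_*\qquad(i<d),\tag{11}$$

$$\pm(V_d^+-V_d^-)\le2V_o^\pm+2BV_*.\tag{12}$$

(iv) *Loading.* Assign the number $a_i=\alpha_l\zeta^0$ to each neuron $i$ of a cell at level $l$. Increase it by 1 for the minus neuron of the first early register. Assign $a_o=(n+6)\log_2Q$ to both output neurons.

Add $m=200a_o$ helper neurons with states $v_j^{\rm h}$. Fix rationals $\theta_1\in[F(3),F(4)]$ and $\theta_2\in[F(6),F(7)]$, and impose

$$\sum_i a_iv_i\le\sum_{j=1}^m(v_j^{\rm h}-\theta_1),\tag{13}$$

$$v_j^{\rm h}\ge\theta_2\qquad(j=1,\dots,m).\tag{14}$$

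The sum on the left of (13) runs over the cell and output neurons. These constraints have a common weight $W$, chosen in Lemma 2.

Constraint (13) is satisfied whenever

$$V_i\le B\text{ for all cell neurons},\qquad v_o^++v_o^-\le1,\qquad v_j^{\rm h}\ge F(5)\text{ for all }j.\tag{15}$$

Indeed, its left side is then at most $CQ^{n+3}\lambda+a_o\le2a_o$. Its right side is at least $2a_o$, because $F(5)-F(4)>0.01$.

The program is feasible. Take $V=1/2$ for the battery, $V=1/4$ for the clock neurons, $V=1/8$ for the register neurons, $V_*=1$, and $v_j^{\rm h}=\theta_2$. Any nonnegative output pair satisfying (9) completes a feasible point. Thus $v_1$ ranges over exactly $[0,1]$ on $\hat{\mathbf V}$. The number of neurons is $O(n^2)$.

## 5. CONVERGENCE ANALYSIS

### 5.1. The Steady State

Existence of the steady state follows from the usual Bregman argument (cf. Alvarez et al., 2004).

**THEOREM 1.** *Assume that $\hat{\mathbf V}\ne\emptyset$, and that $c=0$ or $\tau<\infty$. From any initial net input, the network (4), (5) has a global solution, and $v(t)$ converges to a point $\bar v\in\hat{\mathbf V}$.*

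*Proof.* Let $\phi(r)=r\log r+(1-r)\log(1-r)$ if $\kappa=1$, and $\phi(r)=r\log r-r$ if $\kappa=0$. Then $\phi'=F^{-1}$. Define

$$D(\hat v,v)=\sum_i\big[\phi(\hat v_i)-\phi(v_i)-\phi'(v_i)(\hat v_i-v_i)\big]\ge0.$$

For feasible $\hat v$,

$$\frac d{dt}D(\hat v,v)=\dot u^T(v-\hat v)\le T\|c\|\|v-\hat v\|-2p(v).\tag{16}$$

The norm $\|v-\hat v\|$ is at most a constant times $1+D(\hat v,v)$. By Gronwall's inequality $v$ is bounded, so the solution is global. It also follows that $D(\hat v,v(t))$ converges and that $\int p\,dt<\infty$.

Hence there is a feasible cluster point $\bar v$. The quantity $D(\bar v,v(t))$ tends to zero along a sequence of times, and therefore tends to zero. Thus $v(t)\to\bar v$. ■

The main result is the following.

**THEOREM 2.** *Fix an activation (5), a schedule, and a language $\mathcal L\in\mathrm{EXPTIME}$. From a word $\omega$ one can compute in polynomial time a feasible rational system $Av\le b$ such that the steady state of (4), with $c=0$, satisfies*

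$$\bar v_1\le0.01\ \text{ if }\omega\in\mathcal L,\qquad\bar v_1\ge0.99\ \text{ if }\omega\notin\mathcal L.\tag{17}$$

*If $\tau<\infty$, the same holds with the objective $c^Tv=v_1$, whose range on the feasible region is $[0,1]$.*

The case $c=0$ is the case $T\equiv0$. It therefore suffices to analyze the network of Section 4, which is done in Sections 5.2–5.5.

REMARK. For some $\varepsilon>0$, no deterministic algorithm distinguishes the two cases of (17) in time $2^{\ell^\varepsilon}$ on instances of bit length $\ell$. To see this, apply Theorem 2 to a language in EXPTIME that is not decidable in time $2^{O(|\omega|)}$. Such a language exists by the time hierarchy theorem (Hartmanis & Stearns, 1965).

### 5.2. Loading

**LEMMA 2.** *For a suitable weight $W$ of polynomial bit length, there are a time $t^\circ\le1$ and a number $\xi\in[1,5]$ such that $|u_i(t^\circ)+\xi a_i|\le1/4$ for all cell and output neurons. At that time the early bank has contents exactly $\xi z^0$, and the late bank has contents exactly zero.*

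*Proof.* The helpers obey the same equation, so they have a common net input $g=y+y'$. Here $y$ and $y'$ are $W$ times the time integrals of the violations of (13) and of one constraint (14), respectively. For the other neurons, write $u_i=-a_iy+q_i$.

Let $t^\circ$ be the first time at which $g=5$. Before then, $\dot y'\ge W(F(6)-F(5))\ge W/250$. Hence $t^\circ\le1250/W$. While $g\le2$,

$$\dot y\ge Wm\,(F(3)-F(2))\ge W\theta_2\ge\dot y'.$$

It follows that $\xi=y(t^\circ)$ lies in $[1,5]$.

As long as all $|q_i|\le1/4$, the cell and output neurons have $v_i\le2$. The derivatives $\dot q_i$ come from (8)–(12) and the temperature, so they are then bounded by $2^{O(n^2)}$, independently of $W$. A weight $W=2^{O(n^2)}$ therefore ensures $t^\circ\le1$ and $|q_i|\le1/4$ on $[0,t^\circ]$.

The loading coefficient of the stop neuron is at most $Q^2P$, while that of a register neuron is at least $Q^3/4$. On $[0,t^\circ]$, every register neuron consequently has $u_i\le u_*+1/2$, and so $V_i\le e^{1/2}V_*$. No transfer constraint is violated during this interval. Constraint (8) acts equally on the two neurons of a register, so their values of $q_i$ coincide. The contents are thus as stated. ■

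From now on, divide all net inputs by $\xi$ and use $1/2+(t-t^\circ)/\xi$ as time, keeping the names $u$ and $t$. The equation for $\dot u$ keeps its form, the activation becomes $v_i=F(\xi u_i)$, and the remaining temperature integral is at most $\tau$. At $t=1/2$ we have $|u_i+a_i|\le1/4$, and the banks contain $z^0$ and $0$. Since $\xi\ge1$,

$$u_i\le0\quad\Longrightarrow\quad V_i\le e^{u_i}/\lambda.\tag{18}$$

For $t\ge1/2$ we analyze the network *with constraint (13) deleted*. We will verify that its trajectory satisfies (15) forever. By uniqueness, it is then the trajectory of the full network.

### 5.3. Timing

Put $t_k=2k+1/2$ and $I_k=[t_k,t_{k+1}]$. The *source bank* of $I_k$ is the early bank for even $k$ and the late bank for odd $k$. The other bank is the *target*. A neuron is called *off* when $V\le e^{-Q}$.

**LEMMA 3.** *Every cell neuron has $V\le B$ for all $t\ge1/2$. In addition:*

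*(a) On $I_k$, $0\le k<K$, the target bank and the stop neuron are off, and every source register has $\int_{I_k}S\,dt\ge1/2$.*

*(b) Both banks are off on $[t_K,t_K+1/4]$.*

*(c) No transfer constraint is violated for $t\ge t_K+1/4$.*

*Proof.* A neuron in a cell at level $l$ satisfies

$$\dot u=\alpha_l(L-S+r),\tag{19}$$

where $r$ collects the other constraints in which it occurs. These have rates at most $\alpha_l/Q$.

We claim that $V\le4^{l+1}$ for every neuron at level $l$. This holds strictly at $t=1/2$, by (18). As long as it holds at all levels, the violation of a transfer constraint is at most $B$, and $|r|\le C/Q\le1/4$. Also $L\le3\cdot4^l$. Thus (19) is negative when $V=4^{l+1}$, which proves the claim. Since $\lambda B\le1/2$, eqn (6) gives $u\le0$ for every cell neuron.

We next define an ideal activity $S^*$ and deficit $\zeta$ for each cell on $[1/2,P]$. For an early cell at level $l$, put $h=h_l$ and extend the following with period $4h$:

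$$(\zeta,S^*)=\begin{cases}(h-t,\ 0),&0\le t<h,\\(0,\ 1),&h\le t<2h,\\(t/2-h,\ 0),&2h\le t<4h.\end{cases}$$

For a late cell, shift these functions by $2h$. The battery has $S^*=0$ and $\zeta=P-(t-1/2)/2$. The stop cell has $\zeta=(t_K+1/8-t)_+$, with $S^*=1$ where $\zeta=0$ and $S^*=0$ elsewhere.

The ideal signal $s_l^*$ then alternates between 0 and 1 on intervals of length $h_l$, beginning with 0 on $[0,h_l)$. Let $L^*$ be the corresponding inputs. Direct substitution gives, almost everywhere,

$$\dot\zeta=S^*-L^*,\qquad\zeta\ge0,\qquad\zeta S^*=0,\qquad\zeta(1/2)=\zeta^0.\tag{20}$$

To compare the actual and ideal cells we use the reflection argument of Skorokhod (1961). For a given cell put

$$X(t)=\int_{1/2}^tL-\zeta^0,\quad Y(t)=\int_{1/2}^tS,\quad Z=Y-X,\quad\hat X(t)=\max_{1/2\le s\le t}X(s)_+.$$

Let $\rho=Q^{-1/2}$. Integrating (19) gives $|u/\alpha_l+Z|\le C/Q\le\rho$ on $[1/2,P]$, for each neuron of the cell. Since $u\le0$, we have $Z\ge-\rho$. If $Z>2\rho$, then $u\le-Q^{3/2}$, and (18) gives $S\le\rho/P$. These two facts imply

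$$\hat X-\rho\le Y\le\hat X+3\rho.\tag{21}$$

The lower bound holds because $Y$ is nonnegative and nondecreasing. For the upper bound, let $s\le t$ be the last time at which $Z\le2\rho$, or $s=1/2$ if there is none. Then $Y(s)\le\hat X(t)+2\rho$ and $Y(t)-Y(s)\le\rho$.

By (20), the same argument with $\rho=0$ gives $Y^*=\hat X^*$ for the ideal cell. In the supremum norm, therefore,

$$\|Y-Y^*\|\le3\rho+\|X-X^*\|.$$

The last term vanishes for the battery and the stop cell. At a level $1\le l\le n$ it is at most three times the largest value of $\|Y-Y^*\|$ at level $l-1$. By induction, all these errors are at most $C\rho$. Hence

$$|Y-Y^*|\le1/100,\qquad|u/\alpha_l+\zeta|\le1/16.\tag{22}$$

In particular, $\zeta\ge1/8$ implies $V\le e^{-Q^2/16}/\lambda\le e^{-Q}$.

On $I_k$, $k<K$, the ideal source activity has integral 1, the target deficit is at least $1/4$, and the stop deficit is at least $1/8$. This proves (a). Both banks have deficit at least $1/4$ on $[t_K,t_K+1/4]$, which proves (b).

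By (22), the integral of $V_*$ over $[t_K+1/8,t_K+1/4]$ exceeds $1/16$. Thus $V_*>1/2$ somewhere in that interval. It never falls below $1/2$ afterwards, because (19) is positive at $V_*=1/2$. The right sides of (10)–(12) are then at least $B$, which proves (c). ■

### 5.4. Transfer

Define the *current* $J_i^\pm$ as $2Q$ times the violation of the transfer constraint whose left side is $\pm(V_i^+-V_i^-)$. Constraint (8) cancels in the content of a register. By (7), we have the exact identity

$$\dot x_i=-J_i^++J_i^-+\sum_{j<d}M_{ij}J_j'^+.\tag{23}$$

Call the last sum the *inflow*. A register that is off has currents at most $2Qe^{-Q}$. Put $\gamma=1/(2\mu+4)$.

**LEMMA 4.** *Consider a source register on $I_k$, $k<K$, with content $x$ and $|x(t_k)|\le\mu+1$. Write $\Delta=V^+-V^-$. Suppose that the inflow and $J^\pm-2Q\Delta_\pm$ are bounded in absolute value by $\epsilon\le1/6$ on $I_k$. Then both*

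$$|x(t_{k+1})|\qquad\text{and}\qquad\Big|\int_{I_k}J^+dt-x(t_k)_+\Big|$$

*are at most $(\mu+1)e^{-\gamma Q}+14\epsilon$.*

*Proof.* By (23), $\dot x=-2Q\Delta+w$ with $|w|\le3\epsilon$. Since $\Delta$ has the sign of $x$ and $I_k$ has length 2, we have $|x|\le\mu+2$ on $I_k$. Equation (6) gives $|\log(V^+/V^-)|\ge|x|/2$. By concavity of $\tanh$ on $[0,\infty)$,

$$|\Delta|\ge S\tanh(|x|/4)\ge\gamma S|x|.$$

Thus $d|x|/dt\le-2\gamma QS|x|+3\epsilon$ almost everywhere. Lemma 3(a) yields

$$|x(t_{k+1})|\le(\mu+1)e^{-\gamma Q}+6\epsilon.$$

Also $dx_+/dt=-2Q\Delta_++w\mathbf 1_{\{x>0\}}$ almost everywhere, so $|J^++dx_+/dt|\le4\epsilon$. Integration gives the second bound. ■

**LEMMA 5.** *For $0\le k<K$ and $j<d$, the currents of the source bank satisfy*

$$\Big|\int_{I_k}J_j^+dt-(z_j^k)_+\Big|\le1/Q.\tag{24}$$

*Proof.* By Lemma 3(a), the right sides of (10) and (11) for the source bank are at most $Ce^{-Q}$. Its inflows are at most $CQe^{-Q}$. Lemma 4 therefore applies, with $\epsilon=CQe^{-Q}$, to every source register $j<d$ whose initial content has modulus at most $\mu+1$. Choose $\delta=Ce^{-\gamma Q}$ that exceeds both the resulting bound and $8Qe^{-Q}$.

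Let $E_k=\max_{j<d}|x_j(t_k)-z_j^k|$ in the source bank of $I_k$, so that $E_0=0$. Suppose that $E_0,\dots,E_k\le1$. Then the left side of (24) is at most $E_k+\delta$.

A target register $j<d$ starts $I_k$ with content of modulus at most $\delta$, since it was a source on $I_{k-1}$, or is empty if $k=0$. Its own currents change its content by at most $\delta$ on $I_k$. Integrating (23), and using the fact that the last column of $M$ is zero, we obtain

$$E_{k+1}\le\|M\|_\infty(E_k+\delta)+2\delta.$$

Consequently,

$$E_{k+1}+\delta\le(\|M\|_\infty+3)^{k+1}\delta\le C(\|M\|_\infty+3)^Pe^{-\gamma Q}\le1/Q.$$

This closes the induction. ■

### 5.5. Readout

*Proof of Theorem 2.* Let $\sigma=1$ if $\omega\in\mathcal L$, and $\sigma=-1$ otherwise. Consider the inflows of the two registers numbered $d$ on $[1/2,t_K]$. By Lemmas 1, 3(a), and 5, their total integral is within $C/Q$ of $\sigma\Gamma$. The total integral of their absolute values is at most $\Gamma+1$.

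The current $J_d^+$ vanishes unless $x_d>0$, and $J_d^-$ vanishes unless $x_d<0$. Therefore, almost everywhere,

$$\frac d{dt}|x_d|\le-J_d^+-J_d^-+|\text{inflow}|.$$

Both registers start empty. Their contents thus have modulus at most $\Gamma+1\le\mu+1$, and their four currents have total integral at most $\Gamma+1$.

The output neurons obey

$$\begin{aligned}\dot u_o^+&=J_d^++J_d'^++(1-v_o^+-v_o^-)/Q,\\ \dot u_o^-&=J_d^-+J_d'^-+(1-v_o^+-v_o^-)/Q-T.\end{aligned}\tag{25}$$

With Lemma 3(b), this gives $u_o^\pm\le-a_o+\Gamma+2$ up to time $t_K+1/4$. By (18) and the choice of $a_o$, we have $V_o^\pm\le CQ^{-2}$ during that period.

Lemma 4 now applies to register $d$ with $\epsilon=C/Q$. One of the two registers numbered $d$ is emptied to within $C/Q$ on $I_{K-1}$. The other is emptied to within $C/Q$ on $I_{K-2}$, and it receives at most $C/Q$ on $I_{K-1}$, because $K-1>k^*$. Both contents therefore have modulus at most $C/Q$ at time $t_K$.

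Put $x_o=u_o^+-u_o^-$, so that $|x_o(1/2)|\le1/2$. By (23) and (25), the derivative of $x_o+x_d+x_d'$ is the sum of the two inflows and $T$. After $t_K$, the currents contribute at most $CQe^{-Q}$ to $x_o$, by Lemma 3(b) and (c). Hence

$$|x_o(t)-\sigma\Gamma|\le\tau+1,\quad\text{and so}\quad\sigma x_o(t)\ge10,\qquad\text{for all }t\ge t_K.\tag{26}$$

The sum $v_o^++v_o^-$ is below 1 up to time $t_K+1/4$. Afterwards, both derivatives in (25) are nonpositive whenever the sum is at least 1, so it never exceeds 1. The helpers never decrease, and the cell neurons obey Lemma 3. Thus (15) holds for all $t\ge1/2$, and the deletion of (13) is justified.

For $t\ge t_K$, the smaller output is at most $0.01$. Otherwise its unscaled net input would exceed $\log0.01>-5$. By (26), the larger output would then exceed $F(5)>0.99$, and their sum would exceed 1.

By Theorem 1, the outputs converge and their limits sum to 1. The smaller output is $v_o^-=v_1$ if $\sigma=1$, and $v_o^+$ if $\sigma=-1$. This proves (17). Finally, $n$ is polynomial in $|\omega|$, and all coefficients are computable in polynomial time. ■

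## 6. DESIGN METHODOLOGY

### 6.1. Temperature Parameter

The next theorem shows that there is no efficient exact test of whether a schedule suits a given program. Conservative sufficient conditions are not excluded.

**THEOREM 3.** *Fix an activation (5) and a schedule. Consider the network (4) for feasible rational programs (1) whose objective has range $[0,1]$ on $\hat{\mathbf V}$.*

*(a) If $\tau<\infty$, it is EXPTIME-hard to distinguish $c^T\bar v\le0.01$ from $c^T\bar v\ge0.99$.*

*(b) Whether or not $\tau$ is finite, it is EXPTIME-hard to distinguish $c^Tv(1)\le0.01$ from $c^Tv(1)\ge0.98$.*

*Proof.* Part (a) is contained in Theorem 2.

For (b), change $T$ after time 1 so that $\tau<\infty$, and construct the network of Section 4. Multiply all its weights by $\Lambda\ge1$, a power of 4. The state at time 1 is then the state of the original network at time $\Lambda$ under the schedule $T(t/\Lambda)/\Lambda$. Section 5 applies to this schedule, because it used only upper bounds on $\sup T$ and $\tau$.

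Take $\Lambda\ge200Q\sup T$, and use the rescaled variables of Section 5. By (25), $u_o^\pm\ge-a_o-\tau-1$ throughout. After $t_K+1/4$, both net inputs increase at rate at least $1/(200Q)$ whenever $v_o^++v_o^-\le0.99$. The sum thus reaches $0.99$ by time $P+200Q(a_o+\tau+1)$, and it stays at or above that value.

In the original variables this time is at most $1+5[P+200Q(a_o+\tau+1)]$. Choose $\Lambda$, of polynomial bit length, larger than this. At time $\Lambda$ the smaller output is at most $0.01$ and the larger is at least $0.98$. ■

Part (a) covers exponential cooling. Part (b) also covers all the polynomial and logarithmic schedules of Wang (1994).

### 6.2. Penalty Function

State augmentation produces a program with only equality constraints. Its steady state has a simple description, known in substance from Gunasekar et al. (2018) and Wang et al. (2023).

**THEOREM 4.** *Fix the sigmoid activation and a schedule with finite rational $\tau$. If the constraints are $Av=b$ and are feasible, then $\bar v$ minimizes $\tau c^Tv+\sum_i\phi(v_i)$ over $\hat{\mathbf V}$. It can be computed to accuracy $2^{-k}$ in time polynomial in $k$ and the input length.*

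*Proof.* For feasible $\hat v$ we have $A(\hat v-\bar v)=0$. The identity in (16) gives

$$\frac d{dt}\big[D(\hat v,v)-D(\bar v,v)\big]=Tc^T(\hat v-\bar v).$$

The bracket starts at $\sum_i[\phi(\hat v_i)-\phi(\bar v_i)]$ and has a nonnegative limit. Integration proves the first assertion. The second follows by applying the ellipsoid method to this strongly convex function on a rational polytope (Grötschel, Lovász, & Schrijver, 1988). ■

Rationality of $\tau$ is needed only to supply it to the algorithm. For an arbitrary finite $\tau$, the same proof applies when its digits are available. Thus the two treatments of an inequality lead to prediction problems of provably different complexity.

### 6.3. Activation Function

The nonlinearity of the activation is also essential to Theorem 2.

**THEOREM 5.** *Let $F(u)=u$, $\mathbf V=\mathbf R^N$, and $c=0$ in (4). Suppose that $\hat{\mathbf V}$ is nonempty and lies at distance $R$ from the origin. For rational $\varepsilon\in(0,1)$, the steady state can be computed to accuracy $\varepsilon R$ in time polynomial in $1/\varepsilon$ and the input length.*

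*Proof.* Use (16) with $D=\|v-\hat v\|^2/2$. Distances to feasible points do not increase, and the trajectory converges. Since $p(v(t))$ is nonincreasing, it is at most $R^2/(4t)$. The bound of Hoffman (1952) gives $\operatorname{dist}(v,\hat{\mathbf V})\le H\sqrt{p(v)}$, with $H$ of polynomial bit length. Hence

$$\|v(t)-\bar v\|\le2\operatorname{dist}(v(t),\hat{\mathbf V})\le\varepsilon R\qquad\text{for }t\ge(H/\varepsilon)^2.$$

We use the implicit Euler estimate of Nochetto, Savaré, and Verdi (2000). Put $w_0=0$ and $w_k=w_{k-1}-\eta_k\nabla p(w_k)$, where

$$\eta_k=\varepsilon^2(1+\varepsilon^2)^{k-1}\Big/\Big(1+\sum_{i,j}A_{ij}^2\Big).$$

Write $p_k=p(w_k)$, and let $w(t)$ be the linear interpolant. On step $k$, convexity gives

$$\frac12\frac d{dt}\|v-w\|^2\le p(w)-p_k+\nabla p(w_k)^T(w_k-w)\le p_{k-1}-p_k.$$

Convexity also gives $2\eta_kp_k\le\|w_{k-1}-\hat v\|^2-\|w_k-\hat v\|^2$ for feasible $\hat v$, so $\sum\eta_kp_k\le R^2/2$. Summation by parts yields

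$$\tfrac12\|v-w\|^2\le\eta_1p_0+\varepsilon^2\sum_k\eta_kp_k\le\varepsilon^2R^2.$$

Polynomially many steps reach time $(H/\varepsilon)^2$. Each step is a convex quadratic program and a nonexpansive map, so polynomial precision suffices. Replacing $\varepsilon$ by $\varepsilon/4$ completes the proof. ■

## 7. ILLUSTRATIVE EXAMPLES

EXAMPLE 1. A single matrix entry equal to 3 produces the constraint

$$V^+-V^-\le6V'^++2BV_*.$$

This constraint conserves $x'+3x$. While the clock keeps the target off and raises the source, a positive content $x$ is drained, and $x'$ grows by three times the amount drained. The factor does not depend on the timing or height of the clock pulse. This is the multiplication that exposes the next symbol of a ternary stack.

EXAMPLE 2. Set $v_i=w_i^2$ and apply ordinary gradient flow to $p(v)/4$ in the variables $w_i$, starting at $w_i=1$. This is a diagonal linear network trained with a squared hinge loss. It satisfies $\dot v_i=-v_i\,\partial p/\partial v_i$, which is (4) with exponential activation and $c=0$.

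By Theorem 2, its limit is EXPTIME-hard to approximate. No regularizer, even one depending on the data, can characterize this limit through a problem that is constructible and solvable to constant accuracy in polynomial time.

## 8. CONCLUSIONS

The annealing network for linear programming, with inequality penalties and sigmoid or exponential neurons, has been shown to simulate exponential-time computation from zero initial net input. Its steady state is provably intractable to predict, and so is the objective value that a given schedule achieves by a given time. Theorems 4 and 5 show that the inequality penalty and the nonlinear activation are both needed for the steady-state result.

The construction uses exactly matched coefficients of very different sizes, so it does not describe a practical computing device. No matching upper bound has been proved. Bounded integer coefficients, perturbed coefficients, and discrete time are left for further work.

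## REFERENCES

Alvarez, F., Bolte, J., & Brahic, O. (2004). Hessian Riemannian gradient flows in convex programming. *SIAM Journal on Control and Optimization*, **43**, 477–501.

Chatziafratis, V., Roughgarden, T., & Wang, J. R. (2019). On the computational power of online gradient descent. *Conference on Learning Theory*. arXiv:1807.01280.

Fearnley, J., & Savani, R. (2015). The complexity of the simplex method. *ACM Symposium on Theory of Computing*. arXiv:1404.0605.

Grötschel, M., Lovász, L., & Schrijver, A. (1988). *Geometric algorithms and combinatorial optimization*. Springer.

Gunasekar, S., Lee, J., Soudry, D., & Srebro, N. (2018). Characterizing implicit bias in terms of optimization geometry. *International Conference on Machine Learning*.

Hartmanis, J., & Stearns, R. E. (1965). On the computational complexity of algorithms. *Transactions of the American Mathematical Society*, **117**, 285–306.

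Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, **49**, 263–265.

Kennedy, M. P., & Chua, L. O. (1988). Neural networks for nonlinear programming. *IEEE Transactions on Circuits and Systems*, **35**, 554–562.

Nochetto, R. H., Savaré, G., & Verdi, C. (2000). A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. *Communications on Pure and Applied Mathematics*, **53**, 525–589.

Siegelmann, H. T., & Sontag, E. D. (1995). On the computational power of neural nets. *Journal of Computer and System Sciences*, **50**, 132–150.

Šíma, J., & Orponen, P. (2003). Continuous-time symmetric Hopfield nets are computationally universal. *Neural Computation*, **15**, 693–733.

Skorokhod, A. V. (1961). Stochastic equations for diffusion processes in a bounded region. *Theory of Probability and Its Applications*, **6**, 264–274.

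Tank, D. W., & Hopfield, J. J. (1986). Simple neural optimization networks: An A/D converter, signal decision circuit, and a linear programming circuit. *IEEE Transactions on Circuits and Systems*, **33**, 533–541.

Wang, H., Ghosal, P., & Mazumder, R. (2023). Linear programming using diagonal linear networks. arXiv:2310.02535.

Wang, J. (1994). A deterministic annealing neural network for convex programming. *Neural Networks*, **7**, 629–641.

## APPENDIX

*Proof of Lemma 1.* The language is decided in exponential time by a fixed machine with two binary stacks, padded below with zeros. A step reads the control state and the two top bits. It then changes the state and pops, pushes a bit on, or leaves unchanged each stack. Let the accepting and rejecting states be followed by a permanent idle state, so that exactly one of them occurs, exactly once.

Encode a stack $\beta_1\beta_2\dots$ by $q=\sum_i2\beta_i3^{-i}\in[0,1]$, and encode the control state by indicators. The top bit is

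$$\beta_1=(3q-1)_+-(3q-2)_+.$$

An instruction $\iota$ specifies a control state and two top bits. Its indicator is $g_\iota=(\chi+\chi'+\chi''-2)_+$, where $\chi$ is the indicator of that state and $\chi',\chi''$ are the top bits or their complements.

The instruction replaces $q$ by $\ell_\iota(q)$, which is $q$, $3q-2\beta$, or $(q+2\beta)/3$ for a fixed bit $\beta$. Always $\ell_\iota(q)\le3$, and $\ell_\iota(q)\in[0,1]$ when $g_\iota=1$. The new stack is therefore

$$\sum_\iota\big(\ell_\iota(q)-3(1-g_\iota)\big)_+.$$

The new state indicators are sums of the $g_\iota$.

One machine step is thus computed by a fixed layered circuit in which each gate is the positive part of a rational linear combination of the preceding layer. The constant 1 and the other nonnegative values are copied forward as needed. Identify the last layer with the first, and let $M$ list the coefficients of this cyclic circuit.

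Add a first coordinate, with zero row, whose column writes the initial configuration and the constant 1 into the first layer. Add a last coordinate, with zero column, whose row has entries $\Gamma$ and $-\Gamma$ at the accepting and rejecting indicators of the first layer and zeros elsewhere.

There are no bias terms, so in (3) only one layer is nonzero at a time, and each passage around the cycle performs one machine step. All values are bounded by a constant $\mu$. Only the first column depends on $\omega$, and its entries lie in $[0,1]$. For $k^*$, take a sufficiently large constant multiple of the machine's time bound. ■

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $u,\ v,\ \bar v$ | net input, state, and steady state |
| $T,\ \tau$ | temperature and its integral |
| $V$ | magnified state $v/\lambda$ |
| $S,\ L,\ \zeta$ | activity, input, and ideal deficit of a cell |
| $x_i,\ J_i^\pm$ | content and currents of a register |
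| $M,\ z^k$ | matrix and iterates of the simulated recurrence |
| $K$ | number of simulated iterations |
| $Q$ | ratio between successive rates |
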